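# MONTE CARLO IS NEARLY OPTIMAL FOR PASSIVE MAXIMIZATION OF STATIONARY GAUSSIAN PROCESSES ON CONNECTED COMPACT GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A passive algorithm for maximizing a random function fixes its observation points in advance. We ask how much the best such algorithm can gain over Monte Carlo search. For every continuous stationary Gaussian process on the circle and every $n$, we prove that $60n$ independent uniform points have average error no larger than that of the best $n$ points. The same holds for every stationary log-concave probability on the continuous functions on a compact connected metrizable group. In this generality, the two errors at equal sample size also differ by at most an absolute factor. For stationary Gaussian processes on tori, the factor is at most $6+\varepsilon$ at some sample size in every interval $[n,L(\varepsilon)n]$, and 6 cannot be lowered. The uniform grid has no such guarantee: for a suitable stationary Gaussian process it converges arbitrarily slowly, while the Monte Carlo error is $O(n^{-2/3})$.

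## 1 INTRODUCTION

We consider approximating the maximum of a random continuous function by its largest value at $n$ points chosen in advance. Calvin (1994) compared the *uniform grid* with the *random* algorithm, which uses independent uniform points, for stationary processes on the circle. When the points within $y$ of the maximum value form an interval of length proportional to $y^\alpha$, he found that the grid is asymptotically better by the factor $\Gamma(2+1/\alpha)$. This equals 6 for a quadratic peak and is unbounded as $\alpha\to0$. He also showed that the grid need not be optimal, even for a stationary Gaussian process.

This suggests a question. How much better than the random algorithm can the *best* passive algorithm be, when it is tailored to the covariance and to $n$? We show that it can save at most a factor 60 in the number of observations. The bound holds for every $n$, requires no smoothness, and is the same on tori of all dimensions. It uses only stationarity, log-concavity of the probability, and connectedness of the compact group on which the function is defined. None of these three assumptions can be dropped.

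The earlier comparisons known to us are asymptotic or concern particular models. For Brownian motion, Ritter (1990) showed that $n^{-1/2}$ is the best order for passive algorithms, and Calvin (1995) found the constants for the grid and the random algorithm. The closest analogue is in convex geometry, where random inscribed polytopes approximate a ball or a smooth body almost as well as the best ones as the number of vertices tends to infinity; see Besau, Hoehner and Kur (2021) and the survey by Prochno, Schütt and Werner (2022). Our theorem gives a comparison of mean widths for every number of vertices and every orbit of a compact connected group of rotations.

Section 2 expresses the errors in terms of a single function. Section 3 proves the comparison for log-concave probabilities. Section 4 treats Gaussian processes on tori, where the constant 6 reappears, and shows how badly the grid can fail.

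## 2 BACKGROUND

Let $\mathcal T$ be a compact connected metrizable group with Haar probability $\lambda$. We write it additively, but use commutativity only in Section 4. Integrals without a stated domain are with respect to $\lambda$. We assume throughout that the probability $P$ on $C(\mathcal T)$ is

* *stationary*: $f(t+\cdot)$ has the same law as $f$ for every $t$; and
* *log-concave*: $P(C)\ge P(A)^\theta P(B)^{1-\theta}$ for $0<\theta<1$ and Borel sets with $C\supset\theta A+(1-\theta)B$.

Every Gaussian probability is log-concave, and every log-concave probability has $E\|f\|_\infty<\infty$ (Borell 1974). Isotropic Gaussian fields on spheres are included by lifting them to the rotation group.

Let $f^*=\max f$. A passive algorithm chooses $t_1,\dots,t_n$ independently of $f$ and has error $\Delta_n=f^*-M_n$, where $M_n=\max_i f(t_i)$. Let $e_n^*$ be the infimum of $E\Delta_n$ over all passive algorithms. We write $e_n^R$ for the average error of the random algorithm and, on the circle $\mathbb R/\mathbb Z$, $e_n^G$ for that of the grid $t_i=i/n$.

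Let $f^\downarrow$ be the decreasing rearrangement of $f$ on $[0,1]$. For $0<s\le1$ set

$$\Phi_s=\frac1s\int_0^s f^\downarrow(u)\,du=\max\Big\{\int f\sigma:\ 0\le\sigma\le\frac1s,\ \int\sigma=1\Big\},\qquad Q(s)=E(f^*-\Phi_s).\tag{1}$$

Then $\Phi_s$ is a convex, continuous, shift-invariant function of $f$, and $Q$ is continuous and nondecreasing. Let $S_n$ be the second smallest of $n$ independent uniform variables on $[0,1]$, with $S_1=1$. For $0\le s<1$ and $p\ge1$,

$$P(S_n>s)=(1-s)^{n-1}\big(1+(n-1)s\big),\qquad ES_n^p=\frac{\Gamma(2+p)\Gamma(n+1)}{\Gamma(n+1+p)}\le\frac{\Gamma(2+p)}{(n+1)^p}.\tag{2}$$

The first half of the following lemma uses the bound of Lai and Robbins (1976) for the maximum of dependent variables.

**Lemma 1** *For every $n$, $e_n^*\ge Q(1/n)$ and $e_n^R=EQ(S_n)$.*

**Proof:** By conditioning, it suffices to prove the inequality for fixed points. Put $c=f^\downarrow(1/n)$, so that $M_n\le c+\sum_i(f(t_i)-c)_+$. Since $c$ is shift-invariant, stationarity gives

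$$EM_n\le E\Big[c+n\int(f-c)_+\Big]=E\Phi_{1/n}.$$

For the random algorithm, given $f$, $M_n$ is distributed as $f^\downarrow$ evaluated at the smallest of $n$ uniform variables. Given $S_n=s$, that smallest variable is uniform on $(0,s)$. □

**Example 1** Let $f(t)=A\cos2\pi(t-\theta)$ on the circle, with $A$ Rayleigh and $\theta$ independent and uniform. This is a stationary Gaussian process, and

$$Q(s)=EA\Big(1-\frac{\sin\pi s}{\pi s}\Big)=cs^2+O(s^4),\qquad c>0.$$

The offset from $\theta$ to the nearest grid point is uniform on $[-1/2n,1/2n]$, so $e_n^G=Q(1/n)=e_n^*$. By (2), $e_n^R\sim6c/n^2$. Thus $e_n^R/e_n^*\to6$, and the random algorithm needs $(\sqrt6+o(1))n$ points to match the best $n$ points. □

**Example 2** Let $\|x\|$ denote the distance from $x$ to the nearest integer, and take $f(t)=-\|t-\theta\|^p$. This process is stationary but not log-concave. Lemma 1 still applies, $Q(s)$ is proportional to $s^p$, and the grid attains $Q(1/n)$. The two factors in Example 1 become $\Gamma(2+p)$ and $\Gamma(2+p)^{1/p}$, both unbounded in $p$.

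The other assumptions are also needed. Independent normal variables on a finite group of order $n\ge2$ have $e_n^*=0$. A normal multiple of a fixed nonconstant function with a unique maximizer on the circle has $e_2^*=0$. In both cases the random algorithm has positive error at every sample size. □

By Lemma 1, our task is to show that $Q$ cannot rise abruptly. In other words, we must exclude functions with flat tops and steep sides.

## 3 LOG-CONCAVE PROBABILITIES

We will select a random point near the top of $f$ in such a way that the function seen from that point is still log-concave. Fix $v>0$. Let $\ell=\ell(f)$ be the unique number with $\int(f-\ell)_+=v$, and set

$$X(t)=f(t)-\ell,\qquad \rho(t)=X(t)_+/v.\tag{3}$$

The probability density $\rho$ is the continuous form of the "sparsemax" of Martins and Astudillo (2016). The function $\ell$ is continuous and shift-invariant. It is also convex, since its epigraph is $\{(f,c):\int(f-c)_+\le v\}$.

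Let $d\hat P=\rho(0)\,dP$ be the associated Palm probability. By stationarity,

$$\hat EF(f)=E\int\rho(t)F\big(f(t+\cdot)\big)\,d\lambda(t).\tag{4}$$

In particular, $P$ and $\hat P$ agree on shift-invariant events. Define

$$b=\hat E\big(f^*-f(0)\big),\qquad m=\hat EX(0),\qquad \nu=m/v=E\int\rho^2\ge1.\tag{5}$$

Thus $b$ is the average error of a point drawn from $\rho$, and $m$ is its average height above $\ell$. The number $\nu$ plays the role of a sample size.

By (1), $\Phi_s\le\ell+v/s$. Hence the concave function

$$Z_s=f(0)-\Phi_s+v/s$$

satisfies $Z_s\ge X(0)>0$ almost surely under $\hat P$. Taking means,

$$\hat EZ_s=Q(s)-b+v/s\ \ge\ m.\tag{6}$$

The inequalities in the next lemma are classical for distributions with increasing failure rate (Barlow and Proschan 1975).

**Lemma 2** *Let $Y$ be a continuous concave function of $f$ with $\hat P(Y\ge0)>0$. Let $P'$ be $\hat P$ conditioned on $Y\ge0$, and suppose $0<\mu=E'Y<\infty$. Then for $x\ge0$,*

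$$P'(Y\le x)\le x/\mu,\qquad E'(Y-x)_+\le\mu e^{-x/\mu},\qquad P'(Y\ge x)\le e^{1-x/\mu}.\tag{7}$$

**Proof:** Since $X(0)$ and $Y$ are concave in $f$, the probability $P(X(0)>u,\ Y\ge x)$ is log-concave in $(u,x)$. Its integral over $u>0$ is $v\hat P(Y\ge x)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $H(x)=P'(Y\ge x)$ is log-concave on $[0,\infty)$. Since $H(0)=1$, it follows that $H(x+u)\le H(x)H(u)$.

Integrating over $u\geq0$ shows that $T(x)=E'(Y-x)_+$ satisfies $T(x)\le\mu H(x)$. Then $\mu\le x+T(x)\le x+\mu H(x)$, which gives the first inequality after a limit from the right. The second follows from $T(0)=\mu$ and $T'=-H\le-T/\mu$ almost everywhere. The third is trivial for $x<\mu$, and otherwise follows from $\mu H(x)\le T(x-\mu)$. □

No conditioning is needed for $Y=X(0)$ or $Y=Z_s$. In particular,

$$\hat P\big(X(0)>4m\big)\le e^{-3}<0.05.\tag{8}$$

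### 3.1 Small Level Sets

We first bound $Q(s)$ when $s$ is small compared with $1/\nu$.

**Lemma 3** *We have $Q(s)\le b+0.06m$ for $s\le1/(8\nu)$, and $Q(s)\le b+6.1m$ for $s\le1/(2\nu)$.*

**Proof:** Let $r>1$ and $s=1/(r\nu)$, so that $v/s=rm$. Put $\mu=\hat EZ_s$, and let $B$ be the shift-invariant event that $\lambda\{X>0\}<s$.

Off $B$, some probability density lies between $\min(\rho,1/s)$ and $s^{-1}1_{\{X>0\}}$. By (1), $\Phi_s\ge\ell+\int X\min(\rho,1/s)$, and so

$$\int f\rho-\Phi_s\le\int X(\rho-1/s)_+=\int\rho\,(X-rm)_+.$$

By (4) and (7), $\hat E[Z_s;B^c]\le m(r+e^{-r})$.

On $B$, the Cauchy–Schwarz inequality gives $\int\rho X=v\int\rho^2\ge rm$. Hence $\int\rho\,(X-(r-1)m)_+\ge m$ on $B$, and (4) and (7) give $\hat P(B)\le e^{1-r}$. Applying (7) to $Z_s$,

$$\hat E[Z_s;B]\le(r-1)\mu\hat P(B)+\hat E\big(Z_s-(r-1)\mu\big)_+\le re^{1-r}\mu.$$

Adding the two bounds gives $\mu(1-re^{1-r})\le m(r+e^{-r})$. By (6),

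$$Q(s)-b=\mu-rm\le m\,\frac{r^2e^{1-r}+e^{-r}}{1-re^{1-r}}.$$

The fraction is less than $0.06$ for $r=8$ and less than $6.1$ for $r=2$. Since $Q$ is nondecreasing, the lemma follows. □

### 3.2 Large Level Sets

For larger $s$ we pack translated pieces of $\{X>0\}$ into a lower level set.

**Lemma 4** *Let $h_1,\dots,h_k\in\mathcal T$ and $x\ge0$. Suppose that the events $B_1,\dots,B_k$ satisfy:*

*(a) $\hat P(B_i)\ge0.65$;*

*(b) on $B_i$, $0<X(0)\le4m$ and $X(h_i)\ge-x$;*

*(c) for every $f$, the sets $A_i=\{t+h_i: f(t+\cdot)\in B_i\}$ are disjoint.*

*Then $Q(s)\le b+4x+16m+3v/s$ for $s\le\min\{1,k/(8\nu)\}$.*

**Proof:** Let $\Pi_i=\int_{A_i-h_i}\rho$. These variables are shift-invariant and lie in $[0,1]$. By (4) and (a), $E\Pi_i\ge0.65$. Their average is therefore at least $1/2$ with probability at least $0.3$, under either $P$ or $\hat P$.

By (b), $\rho\le4\nu$ on $A_i-h_i$, so $\lambda(A_i)\ge\Pi_i/(4\nu)$. When the average of the $\Pi_i$ is at least $1/2$, (b) and (c) give

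$$\lambda\{X\ge-x\}\ge\sum_i\lambda(A_i)\ge k/(8\nu)\ge s,$$

and hence $\Phi_s\ge\ell-x$. Together with (8), this shows that

$$\hat P\big(Z_s\le4m+x+v/s\big)\ge1/4.$$

By the first inequality in (7), $\hat EZ_s\le4(4m+x+v/s)$. Now use (6). □

To choose the translations we study the increments $\xi_h=f(0)-f(h)$. Let $a\geq0$. If $X(0)>0$ and $\xi_h<-a$, then $\rho(0)\le\rho(h)$ and $X(h)>a$. By stationarity,

$$\hat P(\xi_h<-a)\le E[\rho(h);X(h)>a]=\hat P(X(0)>a).\tag{9}$$

Also, since $\Phi_1=\int f$,

$$Q(s)-b\le Q(1)-b=\int\hat E\xi_h\,d\lambda(h)\le\max_h\hat E\xi_h.\tag{10}$$

**Lemma 5** *For $0<s\le1$ and $k=\lceil8\nu s\rceil$, we have $Q(s)\le b+2\cdot21^k m$.*

**Proof:** By Lemma 3 we may assume $s>1/(2\nu)$. Then $k\ge5$ and $v/s<2m$. Put

$$Y_h=\xi_h+4m,\qquad u(h)=\hat E(Y_h)_+,\qquad u_i=2\cdot21^{i-1}m\quad(2\le i\le k).$$

The function $u$ is continuous by dominated convergence, and $u(0)=4m$. If $\max u<u_k$, then (10) proves the claim. Otherwise, since $\mathcal T$ is connected, there are points $h_i$ with $u(h_i)=u_i$ for $2\le i\le k$. Let $h_1=0$, and define

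$$B_1=\{0<X(0)\le4m\},\qquad B_i=B_1\cap\{u_i/5\le Y_{h_i}<4u_i\}\quad(i\ge2).$$

By (8), $\hat P(B_1)\ge0.95$. For $i\ge2$, (8) and (9) give $\hat P(Y_{h_i}\ge0)\ge0.95$. The mean of $Y_{h_i}$ conditioned on this event therefore lies in $[u_i,u_i/0.95]$. By Lemma 2,

$$\hat P(B_i)\ge0.95\,(1-1/5-e^{-2.8})-0.05>0.65.$$

On $B_i$ with $i\ge2$, the value $X(h_i)=X(0)+4m-Y_{h_i}$ lies in

$$(4m-4u_i,\ 8m-u_i/5].$$

Since $u_2=42m$ and $u_{i+1}=21u_i$, these intervals are disjoint from each other and from $(0,4m]$. Thus $X$ takes values in disjoint intervals on the sets $A_i$, so these sets are disjoint. Lemma 4 with $x=4u_k-4m$ gives

$$Q(s)-b\le16u_k+6m\le2\cdot21^km.\qquad\square$$

### 3.3 Random Algorithm

The exponential growth permitted by Lemma 5 is outweighed by the exponential tail of $S_{60n}$.

**Theorem 1** *For every stationary log-concave probability on $C(\mathcal T)$ and every $n\ge1$,*

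$$e^R_{60n}\le e_n^*.\tag{11}$$

**Proof:** The level $\ell$ is continuous in $v$. Since $\ell\ge\int f-v$, we have $1\le\int\rho^2\le1+2\|f\|_\infty/v$. Hence $\nu$ is continuous in $v$ and tends to 1 as $v\to\infty$.

Suppose first that $\nu<5n/4$ for all $v$. As $v\downarrow0$ we have $m=\nu v\to0$. Also $\ell\uparrow f^*$, so $b\le E(f^*-\ell)\to0$. Lemma 5 then gives $Q(1)=0$, and all errors vanish.

Otherwise choose $v$ with $\nu=5n/4$. By Lemma 1 and (6),

$$e_n^*\ge Q(1/n)\ge b+m-nv=b+m/5.\tag{12}$$

Let $S=S_{60n}$. Since $8\nu=10n$ and $60n-1\ge59n$, (2) gives

$$P(8\nu S>j)\le p_j:=(1+5.9j)e^{-5.9j},\qquad j\ge1.$$

By Lemmas 1, 3 and 5,

$$e_{60n}^R=EQ(S)\le b+m\Big(0.06+6.1p_1+\sum_{j\ge4}2\cdot21^{j+1}p_j\Big).$$

Here $6.1p_1<0.116$. Since $21e^{-5.9}<0.058$, the series is less than $0.013$. Thus $e^R_{60n}\le b+0.189m$, and (12) completes the proof. □

By Example 1, the constant 60 cannot be replaced by a number below $\sqrt6$. We next compare the errors at equal sample size.

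**Theorem 2** *There is an absolute constant $C$ such that $e_n^R\le Ce_n^*$ for every $\mathcal T$, every stationary log-concave probability on $C(\mathcal T)$, and every $n$.*

**Proof:** Fix $0<\delta\le1$ and $q>Q(\delta)$, and take $v=2\delta q$. By (6),

$$b+m\le3q,\qquad \nu\le3/(2\delta).\tag{13}$$

For $s\le\min(2\delta,1)$, Lemma 5 applies with $k\le24$. Letting $q\downarrow Q(\delta)$, we obtain $Q(s)\le K_0Q(\delta)$, where $K_0=6\cdot21^{24}$. Iteration gives

$$Q(s)\le K_0(s/\delta)^pQ(\delta),\qquad \delta\le s\le1,\quad p=\log_2K_0.$$

Taking $\delta=1/n$ and using Lemma 1 and (2), we find $e_n^R\le(1+K_0\Gamma(2+p))e_n^*$. □

**Example 3** Let $\mathcal T$ be a compact connected group of rotations of $\mathbb R^D$, fix $z\in\mathbb R^D$, and let $f(t)=\langle g,tz\rangle$ with $g$ standard normal. Then $EM_n$ is a fixed multiple of the mean width of the convex hull of $t_1z,\dots,t_nz$. By Theorem 1, the convex hull of $60n$ random points of the orbit of $z$ has expected mean width at least that of any polytope with $n$ vertices on the orbit. Since mean width is convex in each vertex, the competing vertices may lie anywhere in the convex hull of the orbit. □

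## 4 GAUSSIAN PROBABILITIES ON TORI

In this section $\mathcal T=\mathbb R^d/\mathbb Z^d$ and $P$ is stationary Gaussian. Subtracting a constant, we take the mean to be zero.

### 4.1 Random Algorithm

The exponential bound of Lemma 5 can now be replaced by a quadratic one. Thus, up to an absolute constant, $Q$ grows no faster than it does at a quadratic peak, over any range of scales.

**Lemma 6** *With $K=3\cdot10^6$, we have $Q(s)\le K(s/\delta)^2Q(\delta)$ for $0<\delta\le s\le1$.*

**Proof:** Fix $v>0$ and put $\psi(h)=\hat E\xi_h$. We first show that $\psi\ge0$ and

$$\sqrt{\psi(h-h')}\ge\big|\sqrt{\psi(h)}-\sqrt{\psi(h')}\big|.\tag{14}$$

The function $c(h)=\hat Ef(h)$ is continuous. It is even, because $f(-\cdot)$ has the law of $f$. For $j\in\mathbb Z^d\setminus\{0\}$, let $f_j$ be the component of $f$ at frequencies $\pm j$. By (4), the $j$th Fourier coefficient of $c$ is $c_j=\frac12E\int\rho f_j$.

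The component $f_j$ is symmetric and independent of $f-f_j$. Hence $\tilde f=f-2f_j$ has the law of $f$. Form $\tilde X$ and $\tilde\rho$ from $\tilde f$ as in (3). Since $\int(\rho-\tilde\rho)=0$,

$$2\int(\rho-\tilde\rho)f_j=\frac1v\int(X_+-\tilde X_+)(X-\tilde X)\ge0.$$

Since $\tilde f_j=-f_j$, we also have $E\int\tilde\rho f_j=-E\int\rho f_j$. Therefore $c_j\ge0$. Convergence of the Fejér means of $c$ at 0 shows that $\sum c_j<\infty$, and so

$$\psi(h)=c(0)-c(h)=\frac12\sum_{j\ne0}c_j\,|e^{2\pi i j\cdot h}-1|^2.$$

Now (14) is the triangle inequality in a weighted $\ell^2$ space.

Next suppose that $\psi(h)\ge r^2m$, where $r\ge1$, and put $a=m(1+2\log r)$. If $X(h)>0$, then $X(0)>a$, or $\xi_h<-a$, or $0\le\xi_h+a\le2a$. The mean of $\xi_h+a$ conditioned to be nonnegative is at least $\psi(h)$. By Lemma 2 and (9),

$$\hat P(X(h)>0)\le2e^{1-a/m}+\frac{2a}{\psi(h)}\le\frac{4+4\log r}{r^2}.\tag{15}$$

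We claim that, with $k=\lceil8\nu s\rceil$,

$$Q(s)\le b+5800k^2m.\tag{16}$$

By Lemma 3 we may assume $k\ge5$, so that $v/s<2m$. By (10) we may assume $\max\psi\ge144k^2m$. Connectedness then gives points $h_i$ with $\psi(h_i)=(12i)^2m$ for $1\le i\le k$. Put $x=10(144k^2+1)m$ and

$$B_i=\{0<X(0)\le4m,\quad \xi_{h_i}\le x,\quad X(h_i-h_j)\le0\text{ for all }j<i\}.$$

Integrating (9) gives $\hat E(\xi_h)_-\le m$, and hence $\hat E(\xi_h)_+\le\psi(h)+m$. By Markov's inequality, $\hat P(\xi_{h_i}>x)\le0.1$. Together with (8), (14) and (15), this gives

$$\hat P(B_i)\ge1-0.05-0.1-\sum_{l\ge1}\frac{4+4\log(12l)}{144l^2}>0.65,$$

since the series is less than $0.19$. Condition (b) of Lemma 4 is immediate.

For condition (c), suppose that $t+h_i=t'+h_j$ with $j<i$, $f(t+\cdot)\in B_i$ and $f(t'+\cdot)\in B_j$. The first membership gives $X(t')\le0$ and the second gives $X(t')>0$, a contradiction. Lemma 4 now yields $Q(s)-b\le(5760k^2+62)m$, which proves (16).

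Finally, choose $v$ as in (13). For $s\ge\delta$ we have $k\le13s/\delta$, so

$$Q(s)\le3\cdot5800\cdot169\,(s/\delta)^2q\le K(s/\delta)^2q.$$

Let $q\downarrow Q(\delta)$. □

**Theorem 3** *For every $\varepsilon>0$ there is a number $L$, depending only on $\varepsilon$, with the following property. For every continuous stationary Gaussian process on a torus of any dimension and every $n\ge1$, some integer $N\in[n,Ln]$ satisfies*

$$e_N^R\le(6+\varepsilon)\,e_N^*.\tag{17}$$

*The number 6 cannot be replaced by a smaller one.*

**Proof:** Choose $p>2$ with $\Gamma(2+p)\le6+\varepsilon$. Put $L=(2K)^{1/(p-2)}$ and $\delta=1/(Ln)$. If $Q(\delta)=0$, then $Q$ vanishes by Lemma 6 and there is nothing to prove.

Otherwise let $R$ be the maximum of $Q(s)/(s^p+\delta^p)$ on $[\delta,1]$, attained at $s_0$. By Lemma 6,

$$\frac{Q(\delta)}{2\delta^p}\le R\le\frac{Q(s_0)}{s_0^p}\le\frac{K(s_0/\delta)^2Q(\delta)}{s_0^p}.$$

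Hence $s_0\le L\delta=1/n$, and $N=\lfloor1/s_0\rfloor$ lies in $[n,Ln]$.

Since $Q$ is nondecreasing, $Q(s)\le R(s^p+2\delta^p)$ on all of $(0,1]$. By Lemma 1 and (2),

$$e_N^R\le R\big(\Gamma(2+p)s_0^p+2\delta^p\big)\le\Gamma(2+p)Q(s_0)\le\Gamma(2+p)Q(1/N)\le(6+\varepsilon)e_N^*.$$

The last assertion follows from Example 1. □

### 4.2 Uniform Grid Algorithm

In Example 1 of Calvin (1994), a single frequency is invisible to the two-point grid. We show that such frequencies can be combined to defeat the grid at every sample size, while leaving the random algorithm a polynomial rate.

**Theorem 4** *Let $\varepsilon_n$ be any positive sequence tending to zero. There is a continuous stationary Gaussian process on the circle such that $e_n^G\ge\varepsilon_n$ for every $n$ and $e_n^R=O(n^{-2/3})$.*

**Proof:** By scaling we may assume $\varepsilon_n\le1/2$. Put $a_1=q_0=1$ and $N_0=0$. For $k=1,2,\dots$, first set

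$$a_{k+1}=\min\{a_k/2,\ q_{k-1}^{-2}\}.$$

Then choose $N_k>N_{k-1}$ so large that $\varepsilon_n\le a_{k+1}/2$ for all $n>N_k$, and that $q_k=N_k!$ is at least $4\pi q_{k-1}/a_k$. Define

$$f(t)=\sum_{k\ge1}a_kA_k\cos2\pi(q_kt-\theta_k),\tag{18}$$

where the $(A_k,\theta_k)$ are independent copies of the pair in Example 1. Since $\sum a_k\le2$, the series converges uniformly almost surely to a stationary Gaussian process. Let $g_k$ be its $k$th partial sum, with $g_0=0$.

Suppose $N_{k-1}<n\le N_k$. The terms of index at least $k$ are constant on the grid and have mean zero, so $EM_n\le Eg_{k-1}^*$. The $k$th term has a peak within $1/(2q_k)$ of any maximizer of $g_{k-1}$, and $E\|g_{k-1}'\|_\infty\le4\pi q_{k-1}EA$. Using Jensen's inequality for the first step,

$$Ef^*\ge Eg_k^*\ge Eg_{k-1}^*+EA\,(a_k-2\pi q_{k-1}/q_k).$$

Since $EA=\sqrt{\pi/2}>1$, we obtain $e_n^G\ge a_k/2\ge\varepsilon_n$.

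For the random algorithm, let $\tau$ be a measurably chosen maximizer of $f$. Then

$$f^*-f(\tau+h)\le2f(\tau)-f(\tau+h)-f(\tau-h)\le4\pi^2\sum_ka_kA_k\|q_kh\|^2.$$

The offsets $H_i=t_i-\tau$ are independent, uniform, and independent of the coefficients in (18). Put $\phi(h)=\sum_ka_k\|q_kh\|^2\le1/2$. Choosing the offset that minimizes $\phi$ gives

$$e_n^R\le4\pi^2EA\cdot E\min_{i\le n}\phi(H_i).\tag{19}$$

Given $0<y<a_2=1/2$, choose $k\ge1$ with $a_{k+2}\le y<a_{k+1}$. Put

$$\eta_1=\sqrt y/q_{k-1},\qquad\eta_2=\sqrt y,\qquad\eta_3=\sqrt{y/a_{k+1}},$$

and let $W$ be the set on which $\|h\|\le\eta_1$, $\|q_kh\|\le\eta_2$ and $\|q_{k+1}h\|\le\eta_3$. We use the standard pigeonhole bound for such Bohr sets. By averaging, some box in $\mathbb R^3/\mathbb Z^3$ with sides $\eta_1,\eta_2,\eta_3$ has a preimage of measure at least $\eta_1\eta_2\eta_3$ under $h\mapsto(h,q_kh,q_{k+1}h)$. Differences of points of this preimage lie in $W$. Hence

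$$\lambda(W)\ge\eta_1\eta_2\eta_3\ge y^{3/2}.$$

On $W$, the terms of $\phi$ with index at most $k$ contribute at most $2y$. The next term contributes at most $y$, and so do all the remaining terms together. Thus $\lambda\{\phi\le4y\}\ge y^{3/2}$, and

$$E\min_{i\le n}\phi(H_i)\le4\int_0^\infty e^{-ny^{3/2}}dy=O(n^{-2/3}).$$

With (19), this completes the proof. □

## 5 CONCLUSIONS

For a stationary Gaussian or log-concave process on a compact connected group, the optimal passive algorithm may be hard to find, but the gain from finding it is bounded. The random algorithm needs no knowledge of the probability or of the final sample size, and it matches the optimum with at most 60 times as many observations. On the circle the comparison with the grid is therefore one-sided. The grid can be better by only a bounded factor, and it can be worse by a factor tending to infinity.

We have not determined the best constants valid for all $n$. The constant in Theorem 1 lies between $\sqrt6$ and 60, and the constant produced by the proof of Theorem 2 is very large. Theorem 3 suggests that $e_n^R\le6e_n^*$ may hold at every $n$ for stationary Gaussian processes on tori. This remains open.
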